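# Exact Minimax Risk for Functionals of Sparse Linear Regression in the Local Differential Privacy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a locally private protocol can learn about a sparse linear model when it has too few users to learn the coefficient vector. Suppose that $k$ of $d$ covariates are relevant, that they are uncorrelated with the rest, and that the design covariance is unknown with condition number at most $\kappa$. Fix $\gamma\in(0,1)$ with $1/(1-\gamma)$ not an integer, and let $J=\lceil 1/(1-\gamma)\rceil$. We show that sequentially interactive protocols with $n\epsilon^2=dk^\gamma$ learn the spectral moments of the model up to order $J-1$ and nothing more in the minimax sense. For non-interactive protocols with $n\epsilon^2=d^2k^\gamma$, the order is $2J-1$.

This gives the exact limiting minimax risk of every continuous functional of these moments, including a single coefficient, the explained variance and the noise variance. For a single coefficient, the two limits are $1/T_J(\frac{\kappa+1}{\kappa-1})$ and $1/T_{2J}(\frac{\kappa+1}{\kappa-1})$, where $T_J$ is the Chebyshev polynomial. Each risk curve is thus a staircase with infinitely many steps. The lower bounds hold for Gaussian data and, in the interactive case, for any number of rounds.

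## 1 Introduction

In the local model of differential privacy (LDP), users randomize their records before the server sees them. For linear regression this protection is expensive, and sparsity does not remove the dependence on the dimension.

Building on Wang and Xu [2], Zhu, Ding, Aggarwal, Xu and Wang [1] studied the estimation of a $k$-sparse coefficient vector $\theta^*\in\mathbb R^d$. They proved $\ell_2$ lower bounds of order $\sqrt{dk/(n\epsilon^2)}$, up to logarithms, and gave a non-interactive algorithm with error $\tilde O(\sqrt{d^2k/(n\epsilon^2)})$. They attributed the gap to the unknown design covariance $\Sigma$ and conjectured that this cost is unavoidable.

Those results concern the whole vector, but a regression is often run to obtain one number, such as the effect of one covariate. For that task the role of the covariance is especially clear. If $\Sigma$ is known, then $\theta_1^*=\mathbb E[y(\Sigma^{-1}x)_1]$ is a scalar mean, and the number of users needed does not depend on $d$. Any dependence on the dimension is therefore the price of not knowing $\Sigma$. We compute this price exactly.

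There are three obstacles to a lower bound. First, the usual private Fano and Assouad arguments need many target parameters, and here there is one. Second, moment matching must withstand arbitrary nonlinear randomizers applied to a $d$-dimensional record. Third, an interactive server can find part of the support and aim later queries at it.

With $\gamma$ and $J$ as in the abstract, our contributions are as follows. Table 1 in the Appendix summarizes them.

1. For non-interactive protocols with $n\epsilon^2=d^2k^\gamma$, the minimax risk of a functional converges to half of its largest difference between two models whose moments agree up to order $2J-1$ (Theorems 2 and 3). In particular, a quadratic dependence on $d$ is necessary even for one coefficient.

2. For sequentially interactive protocols with $n\epsilon^2=dk^\gamma$, the same statement holds with order $J-1$ (Theorems 4 and 5). A protocol with $J$ rounds attains the limit, and further rounds do not help.

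3. For arbitrary well-conditioned designs, consistent estimation of one coefficient has the same sample size exponent as consistent estimation of the whole vector, in both models (Corollary 6).

Related work and all proofs are in the Appendix.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix, tensor or linear map. The operator norm is $\|\cdot\|_{\rm op}$. The symbol $\tilde O$ hides powers of $\log d$. LDP is defined in Appendix B.

### 2.1 Problem Setting

Each of $n$ users holds an independent copy of $(y,x)$, where $y=\langle\theta^*,x\rangle+\zeta$. Fix $\kappa>1$.

**Assumption 1.** The vector $x$ is centered with $I\preceq\Sigma\preceq\kappa I$. Also $\|\theta^*\|\le1$, $\mathbb E[\zeta\mid x]=0$ and $\mathbb E\zeta^2\le1$. The vector $(y,x)$ is sub-Gaussian with a fixed constant, large enough to allow all Gaussian laws that satisfy the other conditions.

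**Assumption 2.** Some unknown set of at most $k$ covariates contains $x_1$ and the support of $\theta^*$, and is uncorrelated with the remaining covariates.

**Remark 1.** Assumption 2 is a form of partial orthogonality [16]. It is vacuous when $k=d$. Our lower bounds hold a fortiori when it is replaced by $\|\theta^*\|_0\le k$. We normalize in $\ell_2$, whereas the non-interactive algorithm of [1] also assumes $\|\theta^*\|_1\le1$ and an $\ell_\infty$ curvature condition.

Give $y$ the index $0$ and put $z=(x_2,\dots,x_d)$. Write the covariance of $((y,x_1),z)$, and its **moments**, as
$$\Gamma=\begin{pmatrix}\mathsf m_0&U^\top\\U&\Sigma_z\end{pmatrix},\qquad \mathsf m_\ell=U^\top\Sigma_z^{\ell-1}U\in\mathbb R^{2\times2}\quad(\ell\ge1).$$
Let $\mathcal K$ be the closure, in the product topology, of the set of moment sequences allowed by Assumption 1 in all dimensions. It is compact. A **functional** is a continuous map $\psi:\mathcal K\to\mathbb R$.

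With $b=\mathbb E[xy]$, the quantities $e_1^\top\Sigma^\ell b$ and $b^\top\Sigma^\ell b$ are polynomials in the moments. Polynomial approximation on $[1,\kappa]$ therefore shows that $\theta_1^*=e_1^\top\Sigma^{-1}b$, the explained variance $b^\top\Sigma^{-1}b$, the noise variance and $\|\theta^*\|$ are all functionals. Define
$$\omega_j(\psi)=\tfrac12\max\{\psi(\mathsf m)-\psi(\mathsf m'):\ \mathsf m,\mathsf m'\in\mathcal K,\ \mathsf m_\ell=\mathsf m'_\ell\text{ for }0\le\ell\le j\}.$$

**Proposition 1.** For every $j\ge0$, $\ \omega_j(\theta_1^*)=1/T_{j+1}\big(\frac{\kappa+1}{\kappa-1}\big)$.

Let $\mathcal R_{\rm non}(\psi)$ and $\mathcal R_{\rm seq}(\psi)$ be the minimax values of $\mathbb E|\hat\psi-\psi|$ under Assumptions 1 and 2, over non-interactive and sequentially interactive $\epsilon$-LDP protocols respectively. Throughout, $d\to\infty$ and
$$d^{\Omega(1)}\le k\le d,\qquad d^{-O(1)}\le\epsilon\le1.$$
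We fix $\gamma\in(0,1)$ with $1/(1-\gamma)\notin\mathbb N$ and set $J=\lceil1/(1-\gamma)\rceil\ge2$.

## 3 Exact Risk in the Non-interactive Setting

### 3.1 Lower Bound

**Theorem 2.** If $n\epsilon^2=d^2k^{\gamma+o(1)}$, then every functional satisfies
$$\liminf\mathcal R_{\rm non}(\psi)\ge\omega_{2J-1}(\psi).$$
This holds even for Gaussian data and with public randomness.

**Remark 2.** We take two finite-dimensional models with matching moments and embed them along random directions inside a random support. We then add a Gaussian matrix to the covariance. Its operator norm vanishes, so it does not affect $\psi$ in the limit. It does, however, cap the information that repeated measurements can extract in any one direction. Gaussian integration by parts expresses the advantage of any test through derivatives of the likelihood contracted along paths. Short paths cancel because the moments match, and long paths carry too little information.

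### 3.2 A Matching Non-interactive Algorithm

Let $\vartheta=\mathbb E[\xi\xi']$, where $\xi,\xi'$ are unit linear forms in the record. To **measure $\vartheta$ at precision $\beta\ge1$**, ask $\lceil\beta\epsilon^{-2}\log^4d\rceil$ fresh users to clip $\xi\xi'$ to $[-\log^2d,\log^2d]$ and add Laplace noise of scale $2\epsilon^{-1}\log^2d$. Then average their reports.

We need estimates that are nearly unbiased and also vanish when $\vartheta=0$. Thresholding alone gives only the second property, so we randomize the precision. Draw a **level** $\Lambda\le\lceil10\log_2d\rceil$ with $\mathbb P(\Lambda\ge l)=2^{-l}$. For $0\le l\le\Lambda$, measure $\vartheta$ at precision $2^l\beta$. Let $\tilde\vartheta_l$ be the result, replaced by zero if its magnitude is below $(2^l\beta)^{-1/2}\log^2d$. The **sparse estimate at precision $\beta$** is
$$\check\vartheta=\sum_{l=0}^{\Lambda}2^l(\tilde\vartheta_l-\tilde\vartheta_{l-1}),\qquad\tilde\vartheta_{-1}=0.\tag{1}$$

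Both of our algorithms use $q=k^{\gamma_-}$, where $0<\gamma_-<\gamma$ and $(J-1)(1-\gamma_-)<1$. They output $0$ if they run out of users.

> **Algorithm 1: Non-interactive moment estimation**
>
> 1. Measure $\mathsf m_0$ at precision $k$. Form two independent entrywise sparse estimates $\check U,\check U'$ of $U$ at precision $dq$.
> 2. For each stage $h=1,\dots,J-1$ and each row $a$ of $\Sigma_z$, draw a level $\Lambda_a$. Measure every entry of the row at the precisions $2^lq$, $l\le\Lambda_a$. With fresh levels and users, also form sparse estimates $\check\Sigma_{ab}$ of its entries at precision $2^{\Lambda_a}q$.
> 3. For each column $u_0$ of $\check U$, process the stages in order. At stage $h$, take inner products of the measured rows with $u_{h-1}/\|u_{h-1}\|$. Threshold and combine them as in (1), with $\beta=q$ and level $\Lambda_a$, and multiply by $\|u_{h-1}\|$. Call the resulting vector $u'_h$, and put $u_h=\check\Sigma^\top u'_h$.
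> 4. Estimate the corresponding columns of $\mathsf m_1,\mathsf m_{2h},\mathsf m_{2h+1}$ by applying $\check U'^\top$ to $u_0,u'_h,u_h$.
> 5. Output the midpoint of the range of $\psi$ over the sequences in $\mathcal K$ that are within $1/\log d$ of all the estimated moments. Output $0$ if there are none.

All requests in Steps 1 and 2 are made at once.

**Theorem 3.** Algorithm 1 is non-interactive and $\epsilon$-LDP. If $n\epsilon^2=d^2k^{\gamma+o(1)}$, its risk is at most $\omega_{2J-1}(\psi)+o(1)$. Consequently
$$\mathcal R_{\rm non}(\psi)\to\omega_{2J-1}(\psi),\qquad\mathcal R_{\rm non}(\theta_1^*)\to1/T_{2J}\big(\tfrac{\kappa+1}{\kappa-1}\big).$$

**Remark 3.** The two multiplications in a stage share the levels $\Lambda_a$. A row that receives a large weight in the first is therefore measured accurately in the second. The pair inflates the variance only as much as one multiplication does, which explains the degree $2J$.

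## 4 Exact Risk for Interactive LDP

### 4.1 Lower Bound

**Theorem 4.** If $n\epsilon^2=dk^{\gamma+o(1)}$, then every functional satisfies
$$\liminf\mathcal R_{\rm seq}(\psi)\ge\omega_{J-1}(\psi).$$
This holds even for Gaussian data and with $n$ rounds of interaction.

**Remark 4.** The prior is the same as in Theorem 2, but adaptivity requires three further arguments. We first show that a protocol can concentrate on only about $n\epsilon^2/d$ relevant covariates. We then reveal noisy derivatives of every query, which lets us replace the experiment by one with a Gaussian conditional posterior. Finally, a martingale argument bounds the path derivatives however the server aligns its queries with earlier answers.

### 4.2 A Matching Algorithm with $J$ Rounds

> **Algorithm 2: Interactive moment estimation**
>
> 1. Measure $\mathsf m_0$ at precision $k$. For each column of $U$, let $u_1$ be its entrywise sparse estimate at precision $q$.
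> 2. For $h=2,\dots,J-1$, form an entrywise sparse estimate of $\mathbb E[z\langle z,u_{h-1}\rangle]/\|u_{h-1}\|$ at precision $q$. Multiply it by $\|u_{h-1}\|$ to obtain $u_h$.
> 3. For $h\le J-1$, measure $U^\top u_h/\|u_h\|$ at precision $k$. Multiply by $\|u_h\|$ to estimate the corresponding column of $\mathsf m_h$.
> 4. Finish as in Step 5 of Algorithm 1.

**Theorem 5.** Algorithm 2 is $\epsilon$-LDP and uses $J$ rounds. If $n\epsilon^2=dk^{\gamma+o(1)}$, its risk is at most $\omega_{J-1}(\psi)+o(1)$. Consequently
$$\mathcal R_{\rm seq}(\psi)\to\omega_{J-1}(\psi),\qquad\mathcal R_{\rm seq}(\theta_1^*)\to1/T_J\big(\tfrac{\kappa+1}{\kappa-1}\big).$$

For example, let $\kappa=4$. The limiting risk for one coefficient is $9/41$ for $0<\gamma<1/2$, then $27/365$ for $1/2<\gamma<2/3$, then $81/3281$ for $2/3<\gamma<3/4$.

**Corollary 6.** Replace Assumption 2 by $\|\theta^*\|_0\le k$. Let $n\epsilon^2=d^2k^g$ in the non-interactive model and $n\epsilon^2=dk^g$ in the interactive model, with $g$ fixed. If $g<1$, the minimax risk for $\theta_1^*$ stays bounded away from zero. If $g>1$, the whole vector can be estimated with $\ell_2$ error $o(1)$.

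**Remark 5.** We do not determine the risk at the jump points, or its exact value without Assumption 2 when $k<d$. Fully interactive protocols, which may revisit users, are not covered.

# Appendix

| Model | Source | Target | Result |
|---|---|---|---|
| Non-interactive | [1] | whole vector | error between $\tilde\Omega(\sqrt{dk/(n\epsilon^2)})$ and $\tilde O(\sqrt{d^2k/(n\epsilon^2)})$ |
| Non-interactive | Theorems 2, 3 | every functional | risk $\to\omega_{2J-1}$ at $n\epsilon^2=d^2k^\gamma$ |
| Interactive | [1] | whole vector | error between $\Omega(\sqrt{dk/(n\epsilon^2)})$ and $\tilde O(\sqrt{dk^2/(n\epsilon^2)})$ |
| Interactive | Theorems 4, 5 | every functional | risk $\to\omega_{J-1}$ at $n\epsilon^2=dk^\gamma$ |

*Table 1: Comparison of results. Each row holds under the assumptions of its source.*

## A Related Work

**Regression and functionals in the local model.** The methods of [3, 4] underlie the lower bounds of [1, 2]. Chen et al. [6] study how the design distribution affects private regression. Duchi and Ruan [5] characterize local minimax risks of scalar functionals through two-point problems. Our lower bounds compare two high-dimensional mixtures, which is how they capture the cost of the nuisance covariance.

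**Functionals without privacy.** Cai and Guo [8] study confidence intervals in sparse regression. The closest precedent is Kong and Valiant [7]. They estimate the unexplained variance from a sublinear sample by polynomial approximation, and prove corresponding lower bounds. We take from them the idea of estimating spectral moments when the model cannot be learned. Lower bounds by moment matching go back at least to [9].

**Techniques.** Our interpolation is inspired by the use of Gaussian integration by parts for Forrelation [10]. Revealing extra linear statistics in order to control a martingale appears in [11]. We also use the rejection sampling of [12], the entropy bound on cumulative prediction error from [13], and the Rademacher–Menshov dyadic decomposition. Formula (1) applies the randomized telescoping of [14] to thresholded estimates. Sampling only every second index of a matrix product resembles the Schatten norm sketches of [15].

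## B Local Differential Privacy

In a sequentially interactive $\epsilon$-LDP protocol, user $i$ sends one message drawn from a kernel $Q_i(\cdot\mid X_i)$, where $X_i$ is her record. The kernel may depend on public randomness and on earlier messages. It must satisfy $Q_i(\cdot\mid X)\le e^\epsilon Q_i(\cdot\mid X')$ for all $X,X'$. The protocol is non-interactive if the kernels do not depend on earlier messages.

## C Supporting Lemmas

An event holds **with overwhelming probability** (w.o.p.) if its complement has probability $O(d^{-A})$ for every $A$. The variables whose moments we take have $L^p$ norms bounded by powers of $d$. Such exceptional events can therefore be ignored in expectations, and w.o.p. in conditional expectations.

Contracting indices between two tensors gives a tensor whose norm is at most the product of their norms. Contracting two indices of a single tensor over $m$ values multiplies its norm by at most $\sqrt m$.

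We write ${:}\xi^{\otimes i}{:}$ for the Wick (Hermite) tensor of a centered Gaussian vector $\xi$.

**Lemma 7.** The following hold for smooth functions with values in a Euclidean space.

(a) If $\xi\sim N(m,K)$, then $\mathbb E\|f(\xi)-\mathbb Ef(\xi)\|^2\le\mathbb E\|\nabla f(\xi)K^{1/2}\|^2$. For polynomials of bounded degree in $\xi$, the $L^p$ norm is at most $C_p$ times the $L^2$ norm.

(b) Let $L(H)$ be the density of $N(\mu(H),I)$ and let $\xi$ be its noise. Then
$$\frac{\nabla^rL}{L}=\sum_{\mathcal B}\Big\langle{:}\xi^{\otimes|\mathcal B|}{:},\ \bigotimes_{B\in\mathcal B}\nabla^{|B|}\mu\Big\rangle,$$
where $\mathcal B$ ranges over the partitions of the $r$ derivatives.

(c) If $\xi\sim N(0,\varsigma^2I_m)$ with $\varsigma\le1$, then
$$\|\langle\Psi(\xi),{:}\xi^{\otimes i}{:}\rangle\|_{L^2}\le C_i(\varsigma+\varsigma^2\sqrt m)^i\sum_{l\le i}\|\nabla^l\Psi\|_{L^2}.$$

*Proof.* Part (a) is the Poincaré inequality and hypercontractivity. Part (b) is the chain rule.

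For (c), multiplication by $\xi_a$ equals $\varsigma\partial_a^*+\varsigma^2\partial_a$, where $\partial^*$ is the Gaussian divergence in standardized variables. In a Wick product all the operators $\partial_a$ act first. Each produces a contraction, which costs $\sqrt m$. The divergences are bounded by Meyer's inequality $\|(\partial^*)^lu\|_{L^2}\le C_l\sum_{l'\le l}\|\nabla^{l'}u\|_{L^2}$ [17, §1.5]. ∎

**Lemma 8.** Let $(X_t)_{0\le t\le T}$ be a martingale in a Euclidean space, with $T\ge2$, and let $p\ge2$.

(a) Suppose each increment $\Delta_t$ is, conditionally on the past, a polynomial of bounded degree in a Gaussian vector. Then
$$\big\|\max_t\|X_t-X_0\|^2\big\|_{L^p}\le C_p\Big\|\sum_t\mathbb E[\|\Delta_t\|^2\mid\text{past}]\Big\|_{L^p}.$$

(b) For arbitrary random positive semidefinite forms $\mathcal Q_t$,
$$\sum_t\mathcal Q_t(X_{t-1})\le\Big\|\sum_t\mathcal Q_t\Big\|_{\rm op}\,Z,\qquad\text{where }\|Z\|_{L^p}\le C_p\log^2T\,\big\|\|X_T\|^2\big\|_{L^p}.$$

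*Proof.* Part (a) is the Burkholder–Rosenthal inequality [18], whose jump term is absorbed by conditional hypercontractivity.

For (b), write $X_{t-1}$ as $X_0$ plus $O(\log T)$ increments $X_I$ over dyadic intervals. By Cauchy–Schwarz we may take $Z=C\log T\,(\|X_0\|^2+\sum_I\|X_I\|^2)$, with the sum over all dyadic intervals. Now apply Burkholder's square function inequality at each dyadic scale. ∎

## D Omitted Proofs

### D.1 Proof of Proposition 1

Let $\alpha=1/T_{j+1}(\frac{\kappa+1}{\kappa-1})$ and $P(\lambda)=\alpha T_{j+1}(\frac{\kappa+1-2\lambda}{\kappa-1})$. Then $P(0)=1$ and $|P|\le\alpha$ on $[1,\kappa]$. The quantity $\theta_1^*-e_1^\top P(\Sigma)\theta^*$ is a linear combination of the $e_1^\top\Sigma^\ell b$ with $\ell\le j$, so it is determined by $\mathsf m_0,\dots,\mathsf m_j$. Hence $\omega_j\le\alpha$.

For the converse, let $\lambda_i$ be the $j+2$ extremal points of $P$ in $[1,\kappa]$, and let $a_i$ be their Lagrange weights for evaluation at $0$. The signs of the $a_i$ alternate as those of the $P(\lambda_i)$ do, so $\alpha\sum|a_i|=1$. Put
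$$\Sigma=\operatorname{diag}(\lambda_i),\qquad u_i=\sqrt{\alpha|a_i|},\qquad\theta_i=\operatorname{sgn}(a_i)u_i.$$
Both $u$ and $\theta$ are unit vectors. Rotate so that $u=e_1$. Then $\theta_1=\alpha$, and $e_1^\top\Sigma^\ell b=\alpha\sum a_i\lambda_i^{\ell+1}=0$ for $0\le\ell\le j$.

Expanding the matrix power shows that $e_1^\top\Sigma^\ell b$ equals $(\mathsf m_\ell)_{10}$ plus multiples of the $(\mathsf m_{\ell'})_{10}$ with $\ell'<\ell$. Thus $\mathsf m_0,\dots,\mathsf m_j$ are diagonal. Replacing $y$ by $-y$ preserves them and changes $\theta_1$ to $-\alpha$. ∎

### D.2 Common Part of the Lower Bounds

Let $j=2J-1$ for Theorem 2 and $j=J-1$ for Theorem 4.

In the lower bounds we set $q=k^{\gamma_+}$, where $\gamma_+>\gamma$ and $J(1-\gamma_+)>1$. Thus $k(q/k)^J$ is polynomially small. Choose an integer $M>j$ with $k(q/k)^{\lfloor M/2\rfloor}\le k^{-2}$, and then a sufficiently small constant $\delta>0$.

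We write $X\prec Y$ if $\|X\|_{L^p}\le C_pk^{O(\delta)}Y$ for every $p$. The constant in $O(\delta)$ depends only on $M$.

**Step 1: two finite models.** We find two fixed covariance matrices $\Gamma^0,\Gamma^1$ with three properties:

- their moments agree up to order $j$;
- their values of $\psi$ differ by an amount arbitrarily close to $2\omega_j(\psi)$;
- each has $\Sigma$ with spectrum in $(1,\kappa)$, $\|\theta\|<1$, and noise variance in $(0,1)$.

Take a maximizing pair in $\mathcal K$ and approximate each member by a sequence of models. Project $z$ onto the span of the columns of $U,\Sigma_zU,\dots,\Sigma_z^LU$, where $L\ge j$. This preserves the spectral constraint and the moments up to order $L$. The dimension is now bounded, so we may pass to limit points. They satisfy the remaining constraints up to an error that vanishes as $L\to\infty$. Apply to both the map
$$(\mathbb Ey^2,\ b,\ \Sigma)\mapsto\big((1-\iota)^2\mathbb Ey^2+\iota,\ (1-\iota)b,\ (1-\iota^2)\Sigma+\iota^2\tfrac{1+\kappa}2I\big).$$
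It preserves the equality of moments up to order $j$. Taking $\iota$ small and then $L$ large gives the three properties.

**Step 2: the prior.** Diagonalize the blocks $\Sigma_z$ of the two models. Index their eigenvalues $\lambda_i$, and the corresponding rows $c_i\in\mathbb R^{\{0,1\}}$ of $U$, by disjoint sets $I_0$ and $I_1$. Choose $\lambda_*\in(1,\kappa)$ at least as large as every $\lambda_i$. Put $\tau_i=\lambda_i-\lambda_*\le0$ and $\Gamma_*=\mathsf m_0\oplus\lambda_*I_{d-1}$.

For $s\in[0,1]$, let $w_i=1-s$ on $I_0$ and $w_i=s$ on $I_1$. Moment matching gives
$$\sum_i\dot w_i\tau_i^{\ell-1}c_ic_i^\top=0\qquad(1\le\ell\le j).\tag{2}$$

Form $S\subset\{2,\dots,d\}$ by including each index independently with probability $k/(2d)$, and put $k_0=\mathbb E|S|$. Let $\mathbb S$ be the space of symmetric matrices indexed by $\{0,1\}\cup S$. Draw independent vectors $v_i\sim N(0,I_S/k_0)$, collectively $V$, and a standard Gaussian $W\in\mathbb S$. With $\sigma^2=k^{-1-4\delta}$, define
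$$E=\sum_i\sqrt{w_i}(v_ic_i^\top+c_iv_i^\top),\qquad\Delta=\sum_i\tau_iv_iv_i^\top,$$
$$H=\Gamma_*+E+\Delta,\qquad\Gamma=H+\sigma W.$$
The records have law $N(0,\Gamma)$.

W.o.p., the $v_i$ are within $o(1)$ of an orthonormal family and $\|\sigma W\|_{\rm op}=o(1)$. For orthonormal $v_i$, the quadratic form of $H$ is
$$\Gamma^0[(\sqrt{1-s}\,\xi,z_0)]+\Gamma^1[(\sqrt s\,\xi,z_1)]+\lambda_*\|z_\perp\|^2.$$
Hence there is a constant $c_0>0$ such that $\Gamma_*\succeq2c_0I$ and, w.o.p., $H\succeq2c_0I$. Put $\Omega=\{\Gamma:\Gamma\succeq c_0I\}$.

At $s\in\{0,1\}$, w.o.p. the model satisfies Assumptions 1 and 2 and has $\psi=\psi(\Gamma^s)+o(1)$. By Le Cam's method, it suffices to show that the transcript laws at $s=0$ and $s=1$ have total variation distance $o(1)$.

Unless $s$ is specified, we draw it from the equal mixture of the atom at $0$, the atom at $1$ and the uniform law. When we fix $S$, we take $|S|=(1+o(1))k_0$ and identify $H,\Gamma,\Gamma_*$ with their blocks in $\mathbb S$.

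**Step 3: smooth queries.**

**Lemma 9.** For $\Gamma\in\Omega$, the protocol can be simulated with error $o(1)$ from $n'=\tilde O(n)$ answers of the form $g_t(\Gamma)+N(0,2)$. For each $r\ge0$, the queries satisfy $\|\nabla^rg_t\|\le C_r\epsilon$ on $\Omega$ and $\|\nabla^rg_t\|\le d^{C_r}$ on all symmetric matrices. For a non-interactive protocol, the queries do not depend on earlier answers.

*Proof.* To simulate a kernel $Q$, propose a message from $Q(\cdot\mid0)$. Let $\rho(X)\in[e^{-\epsilon},e^\epsilon]$ be its likelihood ratio under the record $X$, and let $h(\Gamma)=\mathbb E_\Gamma\rho$. With $\Phi$ the standard normal distribution function, query
$$g=\sqrt2\big(\Phi^{-1}(h/4)-\Phi^{-1}(1/4)\big).$$
Accept the proposal if the answer exceeds $-\sqrt2\,\Phi^{-1}(1/4)$, which has probability $h/4$. The overall acceptance probability is $1/4$, and an accepted message has the correct law. Use $\lceil\log^2d\rceil$ proposals per user and keep the first accepted one.

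By the heat equation, for $r\ge1$,
$$\nabla^rh=2^{-r}(\Gamma^{-1/2})^{\otimes2r}\,\mathbb E\big[(\rho(\Gamma^{1/2}\xi)-1)\,{:}\xi^{\otimes2r}{:}\big],\qquad\xi\sim N(0,I).$$
Bessel's inequality bounds its norm by $C_r\epsilon$ when $\Gamma\succeq c_0I/2$. The chain rule gives the same bound for $g$.

Finally, multiply $g$ by a cutoff that equals $1$ on $\Omega$. To construct it, convolve the indicator of $\{\Gamma\succeq3c_0I/4\}$ with a product bump whose width in each entry is a small multiple of $1/d$. ∎

We fix the internal randomness of the simulated protocol. All bounds below are uniform in it.

**Step 4: interpolation.** Let $D_{ab}$ be the derivative in the direction $E_{ab}=(e_ae_b^\top+e_be_a^\top)/2$. Define the path operators
$$\mathcal D^{\ell+1}_{ab}=\sum_{a_1,\dots,a_\ell\in S}D_{aa_1}D_{a_1a_2}\cdots D_{a_\ell b}.$$
For an experiment with likelihood $L(H)$, the **path scores** are $\mathsf s^\ell_{ab}=k^{-\ell}\mathcal D^{\ell+1}_{ab}L/L$.

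**Lemma 10.** Fix $S$. For smooth $f$ with bounded derivatives,
$$\frac d{ds}\mathbb Ef(H)=\sum_{\ell=1}^M\Big(\frac2{k_0}\Big)^\ell\Big\langle\sum_i\dot w_i\tau_i^{\ell-1}c_ic_i^\top,\ \mathbb E\,\mathcal D^{\ell+1}f\Big\rangle+\sum_i\frac{\dot w_i}{\sqrt{w_i}}\Big(\frac{2\tau_i}{k_0}\Big)^M\mathbb E[v_i^\top(\mathcal D^{M+1}f)c_i].$$
Consequently, an experiment has total variation distance $o(1)$ between $s=0$ and $s=1$ if both of the following hold:

- $(\mathsf s^\ell_{ab})^2\prec k(q/k)^J$ whenever $(\ell,a,b)$ has a nonzero coefficient in the first sum;
- $(\mathsf s^M_{ab})^2\prec k^{-2}$ for all $a,b$.

*Proof.* The derivative equals $\sum_i\dot w_iw_i^{-1/2}\mathbb E[v_i^\top(\mathcal D^1f)c_i]$. Gaussian integration by parts in $v_i$ gives
$$\mathbb E[v_i^\top(\mathcal D^mf)c_i]=\frac2{k_0}\mathbb E\big[(\tau_iv_i+\sqrt{w_i}c_i)^\top(\mathcal D^{m+1}f)c_i\big].$$
Iterating $M$ times proves the identity.

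Now let $f(H)$ be the probability of an event $\mathcal E$, so that $\mathcal D^mf=\mathbb E_H[1_{\mathcal E}\mathcal D^mL/L]$. Integrate over $s$. The first sum is $o(1)$ for small $\delta$. Since $w_i^{-1/2}\in L^{3/2}[0,1]$, Hölder's inequality bounds the second by $k^{-1/2+O(\delta)}$. ∎

### D.3 Proof of Theorem 2

Here the vector of queries $g=(g_t)_{t\le n'}$ is fixed.

Let $P_0$ project $\mathbb S$ onto the entries that lie on the diagonal or in rows or columns $0,1$. Let $\Psi_r$ be $\nabla^rg$, restricted to $\mathbb S$, with $P_0^\perp$ applied to its first argument. An entry of $\nabla^rg(\Gamma_*)$ survives in $\Psi_r(\Gamma_*)$ only if two specified indices belong to $S$. Hence
$$\mathbb E_S\|\Psi_r(\Gamma_*)\|^2=\tilde O(n\epsilon^2k^2/d^2)=o(k^2q).$$
We may therefore fix $S$ with $\|\Psi_r(\Gamma_*)\|^2\le k^2q$ for all $r$ up to a sufficiently large constant.

**Step 1: the bound persists away from $\Gamma_*$.** Let $P\succeq P_0$ be any fixed projection of rank $O(kq)$. Put
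$$D=P^\perp(H-\Gamma_*)=\sum_i\tau_iP^\perp\,{:}v_iv_i^\top{:}.$$
The second equality holds because $P^\perp$ annihilates $E$ and all diagonal matrices.

We have $\mathbb E\|P\Delta\|^2=O(q/k)$, so $\|D-\Delta\|=o(1)$ w.o.p. Since $\Delta\preceq0$, w.o.p. the set $\Omega$ contains all the points
$$\Gamma_*+uE+u^2(\Delta-u'D)+u''\sigma W,\qquad u,u',u''\in[0,1].$$
Let $b_r$ be the supremum of the $L^2$ norm of $\Psi_r$ over these points.

Integrate the derivatives in $u$ and $u''$, and apply Lemma 7(c) with $i=1$. Its factor is $O(k^{-1/2})$ for $V$ and $O(k^{-4\delta})$ for $\sigma W$. This gives
$$b_r\le\|\Psi_r(\Gamma_*)\|+Ck^{-4\delta}(b_{r+1}+b_{r+2})+1.$$
Iterate a bounded number of times and finish with the crude bound $b_r=O(\sqrt{n'})$. We obtain
$$b_r^2=O(k^2q)\qquad(r\le11).\tag{3}$$

Put $\bar\Psi_r=\mathbb E_W\Psi_r(\Gamma_*+\sigma W)$. By (3) with $P=P_0$, we have $\|\bar\Psi_1\|^2=O(k^2q)$. From now on, let $P$ be $P_0$ plus the projection onto the right singular vectors of $\bar\Psi_1$ with squared singular value above $k$. It has rank $O(kq)$ and does not depend on $s$.

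**Step 2: linearization.** We have
$$\nabla g(\Gamma)-\nabla g(\Gamma-D)=\int_0^1\Psi_2(\Gamma-u'D)[D,\cdot]\,du'.$$
By (3) and Lemma 7(c) with $i=2$, its squared $L^2$ norm is $O(q)$. The Poincaré inequality in $W$ now shows that $g(\Gamma)-g(\Gamma-D)$ is within $O(\sigma\sqrt q)=o(1)$, in $L^2$, of
$$\bar f(V)=\mathbb E_W\int_0^1\Psi_1(\Gamma-u'D)[D]\,du'.$$

The Taylor polynomial of $\bar f$ of degree four at $V=0$ is
$$\bar\Psi_1[D]+\bar\Psi_2[D,E]+\Big(\bar\Psi_2[D,\Delta-D/2]+\tfrac12\bar\Psi_3[D,E,E]\Big).$$
Expand these terms, and the integral remainder of degree five, in Wick tensors of $V$. By (3) and Lemma 7(c), a term of degree $i$ with $h$ Wick contractions has $L^2$ norm $O(k^{-(i-h)/2}\,k\sqrt q)$. This is $o(1)$ when $i-h\ge3$. Only three terms remain.

- The first is $\bar\Psi_1[D]$.
- The second is the linear part of $\bar\Psi_2[D,E]$. A contraction must pair a factor $v_i$ of $D$ with the same $v_i$ in $E$. So this part equals $\mathcal T(E')$, where $E'=\sum_i\sqrt{w_i}\tau_iv_ic_i^\top$. The linear map $\mathcal T$ is a contraction of $\bar\Psi_2$ multiplied by $O(1/k)$. It does not depend on $s$, and $\|\mathcal T\|^2=O(kq)$.
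- The third is the mean $\mathsf c$ of the quartic term. It depends on $s$ only through $\sum_iw_i\tau_ic_ic_i^\top$, which is constant by (2).

Thus, in $L^2$,
$$g(\Gamma)=g(\Gamma-D)+\bar\Psi_1[D]+\mathcal T(E')+\mathsf c+o(1).\tag{4}$$

Consider the linear experiment that observes
$$\mathcal AH=(\sigma^{-1}PH,\ \bar\Psi_1P^\perp H)\qquad\text{and}\qquad\mathcal T(E')$$
with independent standard Gaussian noise. Identify the noise in the first component with $PW$. After drawing $P^\perp W$, an observer knows $\Gamma-D=PH+P^\perp\Gamma_*+\sigma W$. By (4), the observer can simulate all the answers with total variation error $o(1)$. It remains to treat this linear experiment, for which
$$\|\mathcal A\|_{\rm op}^2\prec k,\qquad\|\mathcal A\|^2\prec k^2q,\qquad\|\mathcal T\|^2\prec kq.$$

**Step 3: path scores.** Adjoin indices $0',1'$ and replace $c_i$ by $(c_i,\tau_ic_i)$. The new rows of $H$ then contain $E'$, and Lemma 10 applies unchanged. Suppose that $u\in\{0,1,2\}$ of the endpoints $a,b$ are primed. By (2), the coefficient of $(\ell,a,b)$ vanishes unless $\ell+u\ge2J$. In particular we only need $\ell\ge2$.

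Take the tensor $\sum e_ae_{a_1}^\top\otimes\cdots\otimes e_{a_\ell}e_b^\top$. Apply $\mathcal T$ to its primed end edges, and apply $\mathcal A$ (after symmetrization) to its other edges. By Lemma 7(a,b), every $L^p$ norm of $\mathcal D^{\ell+1}_{ab}L/L$ is at most a constant times the norm of the result.

Select the $u$ primed edges and $h=\lfloor(\ell-u)/2\rfloor$ internal edges, all vertex-disjoint. Remove the maps on the unselected edges at the cost of their operator norms. What remains factorizes. Each selected edge contributes at most its squared Hilbert–Schmidt norm, and each uncovered internal vertex contributes $|S|\le k$. Therefore
$$(\mathsf s_{ab}^\ell)^2\prec k^{-2\ell}(kq)^u(k^2q)^h\,k^{\ell+1-u-h}\,k^{\ell-u-2h}=k(q/k)^{\lfloor(\ell+u)/2\rfloor}.$$
Both conditions of Lemma 10 follow. ∎

### D.4 Proofs of Theorems 3 and 5

Each user answers one Laplace query, so both algorithms are $\epsilon$-LDP. Since $\mathbb E2^\Lambda=O(\log d)$, the expected numbers of users are $\tilde O(d^2q/\epsilon^2)$ and $\tilde O(dq/\epsilon^2)$. Both are $o(n)$, so the algorithms run out of users with probability $o(1)$.

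A measurement at precision $\beta$ has superpolynomially small bias, and its centered error has sub-exponential norm $O(\beta^{-1/2})$. The same is true of the inner product of a measured row with a unit vector. So w.o.p. every measurement error in (1) is below half of its threshold. On that event,
$$|\check\vartheta-\vartheta|=\tilde O\big(\sqrt{2^\Lambda/\beta}\big),\qquad\text{and}\qquad\check\vartheta=0\ \text{ unless }\ 2^{-\Lambda}\le\beta\vartheta^2.$$
The last condition holds with probability at most $\beta\vartheta^2$. Hence
$$\mathbb E(\check\vartheta-\vartheta)^2=\tilde O(1/\beta),\qquad\mathbb E[2^{-\Lambda}\check\vartheta^2]=\tilde O(\vartheta^2),\tag{5}$$
up to superpolynomially small terms. Averaging (1) over $\Lambda$ makes it telescope, so its bias is $\tilde O(d^{-5})$. These biases contribute polynomially small errors below, and we omit them.

By Assumption 2, w.o.p. all iterates are supported on the at most $k$ relevant covariates.

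In Algorithm 2, given $u_{h-1}$, the vector $u_h$ has mean $\Sigma_zu_{h-1}$ and covariance of operator norm $\tilde O(\|u_{h-1}\|^2/q)$. The same is true of $u'_h$ in Algorithm 1.

The second multiplication in Algorithm 1 adds conditionally independent noise to the coordinates. By (5), its variance in each coordinate is
$$\tilde O(1/q)\sum_a\mathbb E[2^{-\Lambda_a}(u'_h)_a^2]=\tilde O(\|\Sigma_zu_{h-1}\|^2/q).$$
So there $u_h$ has mean $\Sigma_z^2u_{h-1}$ and satisfies the same covariance bound.

By induction, in both algorithms $\mathbb E\|u_h\|^2=\tilde O((k/q)^h)$, and the variance of $u_h$ in any fixed unit direction is $\tilde O((k/q)^h/k)$. The same bounds hold for $u'_h$. The final multiplication by an estimate of $U^\top$ adds variance $\tilde O(\mathbb E\|u_h\|^2/k)$.

These variances are polynomially small for $h\le J-1$. With probability $1-o(1)$, all estimated moments are therefore accurate to $1/\log d$. By compactness of $\mathcal K$ and continuity of $\psi$, the final midpoint has error at most $\omega_j(\psi)+o(1)$, where $j=2J-1$ or $j=J-1$ respectively. The stated limits follow from Theorems 2 and 4 and Proposition 1. ∎

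### D.5 Proof of Theorem 4

Let $R$ be a sufficiently large constant, chosen after $\delta$. We omit errors that occur once per query and can be made smaller than any prescribed power of $1/d$ by increasing such constants.

**Step 1: few relevant covariates receive much attention.** Define the attention that query $t$ pays to index $a$ by
$$\operatorname{att}_{t,a}(\Gamma)=\sum_{r=1}^{R+1}\sum_b\|\nabla^rg_t(\Gamma)[E_{ab},\cdot]\|^2.$$
On $\Omega$, its sum over $a$ is $O(\epsilon^2)$. We claim that
$$\Theta^*=\sum_{a\in S}\min\Big(k,\sum_t\operatorname{att}_{t,a}(\Gamma)\Big)\quad\text{satisfies}\quad\mathbb E\Theta^*=\tilde O(n\epsilon^2k/d)=o(kq).\tag{6}$$

Condition on $a\in S$. Let $\Gamma^{-a}$ be the matrix obtained by deleting $a$ from $S$, and put $\varrho=\Gamma-\Gamma^{-a}$. This difference lies in row and column $a$, and $\|\varrho\|\le k^{-\delta}$ w.o.p. Given the variables that define $\Gamma^{-a}$, w.o.p. we have $\mathbb E_\varrho\langle X,\varrho\rangle^2\le C\|X\|^2/k$ for all $X$.

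Define $\operatorname{att}^+$ like $\operatorname{att}$, with sufficiently many more derivatives. Taylor expansion at $\Gamma^{-a}$ gives
$$\operatorname{att}_{t,a}(\Gamma)\le C\operatorname{att}^+_{t,a}(\Gamma^{-a}),\qquad\mathbb E_\varrho\big(g_t(\Gamma)-g_t(\Gamma^{-a})\big)^2\le\frac Ck\operatorname{att}^+_{t,a}(\Gamma^{-a}).$$

Let $\mathsf P$ and $\mathsf Q$ be the transcript laws under $\Gamma$ and $\Gamma^{-a}$. For any function $0\le\varphi\le k$, comparing square roots of densities gives
$$\mathbb E_{\mathsf P}\varphi\le2\mathbb E_{\mathsf Q}\varphi+2k\,{\rm KL}(\mathsf Q\|\mathsf P).$$
Take $\varphi=\min(k,\sum_t\operatorname{att}^+_{t,a}(\Gamma^{-a}))$. Under $\mathsf Q$ the queries do not depend on $\varrho$. So after averaging over $\varrho$, the right side is at most $C\,\mathbb E_{\mathsf Q}\sum_t\operatorname{att}^+_{t,a}(\Gamma^{-a})$.

The law of $\Gamma^{-a}$ given $a\in S$ is the law of $\Gamma$ given $a\notin S$. Multiplying by $\mathbb P(a\in S)\le(k/d)\,\mathbb P(a\notin S)$ and summing over $a$ proves (6).

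We may now fix $S$ such that $\mathbb E[\Theta^*\mid S]=o(kq)$. All further derivatives are taken in $\mathbb S$.

**Step 2: an experiment with a Gaussian conditional posterior.** We build a sequence of steps with history $\mathcal F_t$. At step $t$, a linear map $A_t$ and a smooth map $r_t$ are chosen as functions of the history. The experiment has two versions, which observe the following with independent standard Gaussian noise:
$$\text{real: }\ (A_t\Gamma,\ r_t(\Gamma));\qquad\qquad\text{ideal: }\ (A_t\Gamma,\ \mathbb E_tr_t(\Gamma)).$$
Here $\mathbb E_t$ denotes conditional expectation given $(\mathcal F_{t-1},H)$ in the ideal version. All posterior expectations below are defined recursively in that version, and both versions use the same functions of the history.

In the ideal version, given $H$, only the linear observations carry information about $W$. Therefore
$$\Gamma\mid(\mathcal F_t,H)\sim N(K_tH+m_t,\ \sigma^2K_t),\qquad K_t=\Big(I+\sigma^2\sum_{t'\le t}A_{t'}^*A_{t'}\Big)^{-1},\tag{7}$$
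where $m_t$ depends only on the history.

We maintain a set $O$ of opened indices, initially $\{0,1\}$. Let $P_O$ project onto the entries in $O\times O$, and put $\eta=k^{-\delta}$. Each query $g$ of the protocol is processed as follows.

- First make $k^R$ **opening steps** with $A_t=k^{-3}P_O$ and $r_t=0$. After them, $\|P_OK_t^{1/2}\|_{\rm op}$ is negligible.
- Then make one **query step** with
$$G_t=(\eta^r\nabla^rg)_{r=0}^R,\qquad A_t=\mathbb E[\nabla G_t(\Gamma)\mid\mathcal F_{t-1}]\,P_O^\perp,\qquad r_t(\Gamma)=G_t(\Gamma)-A_t\Gamma.$$
Add the two observations and give the protocol the component $r=0$. In the real version this is a correctly distributed answer.
- Charge each $a\in S$ the amount $\sum_b\|A_tE_{ab}\|^2$, and open $a$ once its total charge reaches $k$. Abort if $\Theta=\sum_{a\in S}\min(k,\text{total charge of }a)$ exceeds $kq$.

A query map $A_t$ acts only on entries with an unopened index, and $\|A_t\|=O(1)$ w.o.p. Hence, w.o.p., throughout the experiment,
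$$\sum_{\rm query}\|A_t\|^2=O(kq),\qquad|O|=O(q).\tag{8}$$

**Step 3: the two versions are close.** Let $\hat G_t=\mathbb E[G_t(\Gamma)\mid\mathcal F_{t-1}]$. We first show that, w.o.p. in the ideal version,
$$\sum_{\rm query}\|\mathbb E_tG_t-\hat G_t\|^2=O(k\log k).\tag{9}$$

Let $\pi_t$ and $\bar\pi_t$ be the densities of observation $t$ given $(\mathcal F_{t-1},H)$ and given $\mathcal F_{t-1}$. Put $L=\prod\pi_t$, $\bar L=\prod\bar\pi_t$ and $h_t^2=\int(\sqrt{\pi_t}-\sqrt{\bar\pi_t})^2$. The products $\prod\sqrt{\bar\pi_t/\pi_t}\,e^{h_t^2/2}$ form a supermartingale. So w.o.p.
$$\sum_th_t^2\le\log(L/\bar L)+k.$$

W.o.p., $\log L$ has a polynomially bounded Lipschitz constant near the true $H$. The parameter $(s,V)$ has dimension $O(k)$, so w.o.p. a polynomially small ball around it has prior mass $e^{-O(k\log k)}$. Since $\bar L$ is the prior average of $L$, this gives $\log(L/\bar L)=O(k\log k)$.

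At a query step, the sum of the two observations has mean $\mathbb E_tG_t$ under $\pi_t$ and mean $\hat G_t$ under $\bar\pi_t$. W.o.p., its unit projections have bounded second moments under both laws. Cauchy–Schwarz then gives $\|\mathbb E_tG_t-\hat G_t\|^2\le Ch_t^2$, which proves (9).

Now let $\mathcal V=\sum_t\mathbb E_t\|\nabla r_t\,P_O^\perp\|^2$, where $O$ is the opened set at step $t$. Differentiating $G_t$ shifts its components and multiplies them by $\eta^{-1}$, apart from a negligible last component. Thus
$$\|\nabla r_t\,P_O^\perp\|\le\eta^{-1}\|G_t-\hat G_t\|.$$
Combining this with (8), (9) and the Poincaré inequality for (7) gives
$$\mathcal V\le C\eta^{-2}\big(k\log k+\sigma^2(kq+\mathcal V)\big),\qquad\text{so}\qquad\mathcal V\le k^{1+3\delta}\ \text{ w.o.p.}\tag{10}$$

The KL divergence from the ideal to the real version, jointly with $(s,V,W)$, is
$$\tfrac12\sum_t\mathbb E\|r_t-\mathbb E_tr_t\|^2\le C\sigma^2\,\mathbb E\mathcal V=O(k^{-\delta}).$$

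Finally, $\Theta\le2\Theta^*+2\sum_t\|\nabla r_t(\Gamma)P_O^\perp\|^2$. By (6), (10) and the closeness just proved, the experiment aborts with probability $o(1)$. The prior has atoms at $s=0$ and $s=1$, so it suffices to verify Lemma 10 for the ideal version.

**Step 4: information bounds.** By (7), $\pi_t$ is Gaussian, and its covariance is at least $I$ and does not depend on $H$. Put $\bar r_t(H)=\mathbb E_tr_t$, so that $\nabla^i\bar r_t=(\mathbb E_t\nabla^ir_t)K_{t-1}^{\otimes i}$. By the Woodbury identity, the Fisher information of step $t$ is
$$\mathcal I_t=\sigma^{-2}(K_{t-1}-K_t)+(\nabla\bar r_t)^*\nabla\bar r_t.$$

The first terms telescope to an operator that is at most $\sigma^{-2}I$ and also at most $\sum_tA_t^*A_t$. The second terms have total trace $O(\mathcal V)$.

Let $O$ now be the final opened set, and split a matrix as $P_OX+P_O^\perp X$. The opening steps vanish on the second part. By (8) and (10), the sum $\mathcal I=\sum_t\mathcal I_t$ therefore satisfies, w.o.p.,
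$$\mathcal I\preceq C\sigma^{-2}I,\qquad\mathcal I\preceq C\sigma^{-2}P_O+\mathcal I'\quad\text{with }\ \mathcal I'\succeq0,\ \operatorname{tr}\mathcal I'=O(kq).$$
Write $\mathcal I[X]$ for the quadratic form at the symmetrization of $X$. Since $|O|=O(q)$, it follows that
$$\sup_{\|X\|=1}\mathcal I[X]\prec k,\qquad\sup_{\|x\|=1}\sum_a\mathcal I[xe_a^\top]\prec kq,\qquad\sum_{a,b}\mathcal I[e_ae_b^\top]\prec kq^2.\tag{11}$$

We also need
$$\sum_t\mathbb E_t\|\nabla^r\pi_t/\pi_t\|^2\prec kq\qquad(2\le r\le M+1).\tag{12}$$
Let $\mu_t(H)$ be the whitened mean of $\pi_t$. Its derivatives have bounded norms w.o.p. By Lemma 7(b), each summand in (12) is then at most $C(\|\nabla\mu_t\|^4+\sum_{i=2}^r\|\nabla^i\mu_t\|^2)$.

At query steps, the shift property gives $\|\nabla^i\mu_t\|\le C\eta^{1-i}(\|A_t\|+\mathbb E_t\|\nabla r_tP_O^\perp\|)$, with $O$ as it stood at that step. So (8) and (10) apply. At opening steps $\mu_t$ is affine, $\|\nabla\mu_t\|^2\le k^{-3}$, and $\sum_t\|\nabla\mu_t\|^2\le\operatorname{tr}\mathcal I\prec k^3$. This proves (12).

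**Step 5: path scores.** Fix endpoints $a,b$ and a path with $\ell\le M$ internal vertices. For a set $B$ of its edges, let $\mathcal D^B$ be the product of the corresponding derivatives. An internal index is summed if both of its edges lie in $B$, and is left free if exactly one does. Let $\nu(B)$ be the number of internal vertices touched by $B$.

Put $L_t=\prod_{t'\le t}\pi_{t'}$ and $Y_t^B=\mathcal D^BL_t/L_t$. We prove by induction on $|B|$ that
$$\max_t\|Y_t^B\|^2\prec k^{|B|}q^{\nu(B)}.\tag{13}$$
The case $B=\emptyset$ is trivial. By the Leibniz rule,
$$Y_t^B-Y_{t-1}^B=\sum_{\emptyset\ne B'\subset B}Y_{t-1}^{B\setminus B'}\star\frac{\mathcal D^{B'}\pi_t}{\pi_t},$$
where $\star$ contracts the shared indices. For each $B'$ these terms are martingale differences. By Lemma 8(a), it suffices to bound the sums of their conditional second moments.

*Case $|B'|=1$.* Let $h=\nu(B)-\nu(B\setminus B')\in\{0,1,2\}$. The conditional second moment is a positive semidefinite form $\mathcal Q_t(Y^{B\setminus B'}_{t-1})$. It is a sum, over the other free indices, of terms of the following shape:

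- $\mathcal I_t[X]$ if $h=0$;
- $\sum_{a'}\mathcal I_t[xe_{a'}^\top]$ if $h=1$;
- $x^2\sum_{a',b'}\mathcal I_t[e_{a'}e_{b'}^\top]$ if $h=2$.

By (11), $\|\sum_t\mathcal Q_t\|_{\rm op}\prec kq^h$. There are polynomially many steps, so Lemma 8(b) and the induction hypothesis give the bound in (13).

*Case $|B'|\ge2$.* Let $c\le|B'|-1$ be the number of indices summed within $B'$. By (12),
$$\sum_t\mathbb E_t\|\mathcal D^{B'}\pi_t/\pi_t\|^2\prec k^{c+1}q.$$
If $c=0$, this is at most $k^2\le k^{|B'|}$. If $c\ge1$, it is at most $k^{|B'|}q$, and $B'$ touches an internal vertex that $B\setminus B'$ does not. In both cases the induction hypothesis gives the bound in (13).

Taking $B$ to be the whole path yields
$$(\mathsf s^\ell_{ab})^2\prec k^{-2\ell}\,k^{\ell+1}q^\ell=k(q/k)^\ell.$$
By (2), only terms with $\ell\ge J$ occur in Lemma 10. Both of its conditions hold, and the theorem follows. ∎

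### D.6 Proof of Corollary 6

For $g<1$, choose an admissible $\gamma\in(\max(g,0),1)$ and apply Theorems 2 and 4 with Proposition 1.

For $g>1$, take $\beta=k^{(1+g)/2}$. The objective $\frac12\theta^\top\Sigma\theta-b^\top\theta$ is $1$-strongly convex with minimizer $\theta^*$, so it suffices to minimize it up to an error $o(1)$.

In the non-interactive model, measure every entry of $\Gamma$ at precision $\beta$. By Bernstein's inequality and a net, the plug-in objective has uniform error $\tilde O(\sqrt{k/\beta})=o(1)$ on the $k$-sparse vectors of the unit ball. Minimize it over that set.

In the interactive model, run $\lceil\log d\rceil$ Frank–Wolfe steps on $\{\|\theta\|\le1,\ \|\theta\|_1\le\sqrt k\}$, measuring each gradient coordinate at precision $\beta$. Each linear subproblem is solved with error $\tilde O(\sqrt{k/\beta})$. The final objective error is therefore $O(1/\log d)+\tilde O(\sqrt{k/\beta})=o(1)$. ∎
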